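# Thawed Online Expectile Regression: The Memory Cost of Heterogeneity in High-Dimensional Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable expectile regression freezes the weight of each observation and keeps only a $p\times p$ summary. Its agreement with the offline estimator is known for homogeneous streams. We determine the memory that this agreement requires when the regression coefficient drifts by at most $\Delta$. For sparse expectile regression at a level $\tau\ne1/2$ with $N$ observations, one-pass root-$N$ inference costs $pN\Delta^4$ bits, up to logarithmic factors and an additive $p^2$. With $r$ passes and polylogarithmic sparsity, the cost is $p(N\Delta^{2^{r+1}})^{1/(2^r-1)}$. The upper bound is attained by leaving a small random set of weights unfrozen, and the resulting debiased estimator is asymptotically equivalent to the offline one. The lower bound holds for every algorithm, even when each segment of the stream is correctly specified and has identity covariance. For a broad class of convex losses, we also show that every loss other than least squares needs order $pN$ bits in one pass after a single change of fixed size.

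## 1. Introduction

Expectile regression (ER), due to Newey and Powell (1987), describes a conditional distribution through an asymmetrically weighted squared loss. Once the signs of the residuals are known, ER is weighted least squares. Gu and Zou (2016) developed its sparse version, and the debiasing method of Zhang and Zhang (2014) and van de Geer et al. (2014) turns sparse fits into confidence intervals.

For streaming data, renewable estimation aims to reproduce the offline fit from a summary that does not grow with the sample. Such results are available for generalized linear models (Luo and Song, 2020; Han et al., 2024), quantile regression (Chen et al., 2019) and ER (Cao et al., 2026). Our starting point is the high-dimensional method of Cao and Wang (2026a), which fixes each expectile weight when its batch is processed. Their theory assumes homogeneous batches, and their Condition (C13) assumes that freezing the weights has a negligible effect. They leave both heterogeneity and the repair of frozen weights open. The question arises in their own application, which fits the years 1959–2025 in one stream and finds different regimes before and after 2008. Cao and Wang (2026b) remove or downweight abnormal batches, so their target is a reference model rather than the pooled fit.

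Existing lower bounds do not say whether the pooled fit can be renewed. Steinhardt and Duchi (2015) give bounds of order $p$ for sparse regression. Arjevani and Shamir (2015) prove that one round of communication needs order $p^2$ bits for quadratic objectives. Li et al. (2021) and Dexter et al. (2024) bound the space needed to approximate loss values on worst-case matrices, and Jenkinson Alvarez (2026) rules out exact continuous summaries of fixed dimension for logistic regression. For several passes, Assadi et al. (2019) treat linear programming. Arjevani et al. (2019) show that a doubly exponential rate is optimal in a second-order oracle model, which does not cover general summaries.

This paper makes three contributions.

1. We propose debiased thawed online expectile regression (DeTOER). It supplements the frozen summary with about $p+N\Delta^4$ sampled rows and is asymptotically equivalent to the offline debiased Lasso. With $r$ passes, $N\Delta^4$ is replaced by
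$$m_r=\big(N\Delta^{2^{r+1}}\big)^{1/(2^r-1)}.$$

2. We prove a matching lower bound for arbitrary algorithms. Up to logarithms, a summary of Hessian size suffices in one pass exactly when $\Delta\lesssim(p/N)^{1/4}$. For a drift of fixed size, one, two and three passes cost $pN$, $pN^{1/3}$ and $pN^{1/7}$ bits beyond that summary.

3. We extend the one-pass bound of order $pN$ to quantile, Huber, logistic and other nonquadratic losses. It holds for a single coefficient named in advance.

Several ingredients are borrowed. Correcting a Taylor surrogate by subsampling follows Horvitz and Thompson (1952) and Quiroz et al. (2019). Keeping observations near the fitted hyperplane and aggregating the rest goes back to Portnoy and Koenker (1997). Li et al. (2021) use the Fourier spectrum of a nonpolynomial function on the cube to encode information. Pointer-chasing lower bounds are due to Nisan and Wigderson (1993) and, for several players, to Guha and McGregor (2009). To our knowledge, the matching rates and the constructions that give them within sparse, well-conditioned regression models are new.

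Section 2 formulates the problem and Section 3 describes the method. Section 4 gives its large-sample theory, Section 5 the lower bounds, and Section 6 a discussion. All proofs are in the Appendix.

## 2. Preliminary

Fix $\tau\in(0,1)$ with $\tau\neq1/2$, and put
$$w(t)=|\tau-I(t<0)|,\qquad \rho(t)=w(t)t^2/2,\qquad \psi(t)=w(t)t,\qquad \underline w=\min(\tau,1-\tau).$$
The observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le N$, are independent but need not be identically distributed. Define
$$Q_n(\beta)=\frac1n\sum_{i\le n}\rho(y_i-x_i^\top\beta),\qquad \beta_0=\arg\min_\beta \mathbb EQ_N(\beta),\qquad \epsilon_i=y_i-x_i^\top\beta_0 .$$
The pooled coefficient $\beta_0$ is the target of the offline analysis. For $i\ge1$, let $\beta_i$ minimize $\mathbb E\rho(y_i-x_i^\top\beta)$.

An *$r$-pass algorithm with $B$ bits* reads the stream in order $r$ times and holds one of $2^B$ states between observations. Its output is a function of its last state. The updates may be randomized, time dependent and of unlimited computational cost.

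We write $L=\log N$. The constants $c,C$ and those hidden in $\lesssim$ depend only on $\tau$ and on the constant $C_0$ of Section 4, unless stated otherwise.

## 3. Debiased Thawed Online Expectile Regression

### 3.1 Model framework

Fix an integer budget $m$. When observation $i$ arrives, the algorithm holds an *anchor* $a_i\in\mathbb R^p$. It computes $\tilde\epsilon_i=y_i-x_i^\top a_i$ and the frozen weight $\tilde w_i=w(\tilde\epsilon_i)$. It adds $\tilde w_ix_ix_i^\top$ and $\tilde w_ix_iy_i$ to running sums $Z$ and $U$. It then draws $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$, where
$$\pi_i=\min\Big\{1,\ \frac mi\Big(1+\frac1{|\tilde\epsilon_i|}\Big)\Big\},$$
and stores $(x_i,y_i,\tilde w_i,\pi_i)$ if $\xi_i=1$. The weights of stored rows can be recomputed later. Define
$$W_i(\beta)=\tilde w_i+\frac{\xi_i}{\pi_i}\{w(y_i-x_i^\top\beta)-\tilde w_i\},$$
$$\widetilde Q_n(\beta)=\frac1{2n}\sum_{i\le n}W_i(\beta)(y_i-x_i^\top\beta)^2,\qquad \widetilde H_n(\beta)=\frac1n\sum_{i\le n}W_i(\beta)x_ix_i^\top .$$
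The function $\widetilde Q_n$ is continuously differentiable and piecewise quadratic, with Hessian $\widetilde H_n$. Up to an additive constant, it is determined by $Z$, $U$ and the stored rows.

A rough calculation explains the rate. If the anchors are at distance $\Delta$ from $\beta_0$, about $N\Delta$ frozen weights are wrong. Each changes the summed score by about $\Delta$ and is stored with probability about $m/(N\Delta)$. The correction to the average score therefore has variance about $\Delta^4/m$, which equals $1/N$ at $m=N\Delta^4$.

### 3.2 Anchors, penalty parameters and debiasing

For a sufficiently large constant $A$, set
$$\omega_1=\frac{L^3\Delta^2}{\sqrt m},\qquad \omega_{h+1}=\frac{s^2L^3\omega_h^2}{\sqrt m},\qquad \lambda_h=A\sqrt{L/N}+\omega_h .$$
Here $s$ and $\Delta$ are upper bounds on the sparsity and the drift.

**Algorithm 1 (DeTOER).**

1. *First pass.* Put $n_g=\min(2^gm,N)$ for $g=0,1,\dots$, stopping when $N$ is reached. Use the anchor $0$ for $i\le n_0$. On the block $n_{g-1}<i\le n_g$, use the minimizer of $\widetilde Q_{n_{g-1}}$.
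2. *End of pass $h$.* Compute $\tilde\beta^{(h)}=\arg\min_\beta\{\widetilde Q_N(\beta)+\lambda_h\|\beta\|_1\}$. If $h<r$, clear the summary and make the next pass with the constant anchor $\tilde\beta^{(h)}$.
3. *Debiasing.* Put $\tilde\beta=\tilde\beta^{(r)}$. For any coordinate $j$, which may be chosen afterwards, compute
$$\hat\theta=\arg\min_v\Big\{\tfrac12v^\top\widetilde H_N(\tilde\beta)v-v_j+N^{-1/4}\|v\|_1\Big\},\qquad \tilde\beta_{\mathrm{de},j}=\tilde\beta_j-\hat\theta^\top\nabla\widetilde Q_N(\tilde\beta),$$
$$\widehat\Omega_j=\frac1N\sum_{i\le N}\frac{\xi_i}{\pi_i}\{\hat\theta^\top x_i\,\psi(y_i-x_i^\top\tilde\beta)\}^2 .$$

The proofs show that all these programs are strongly convex with probability tending to one. On the exceptional event, an undefined minimizer is set to zero. No restriction is placed on how the observations are grouped into batches.

## 4. Large Sample Properties and Statistical Inference

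Let $H=N^{-1}\sum_i\mathbb E\{w(\epsilon_i)x_ix_i^\top\}$. For a coordinate $j$, put $\theta=H^{-1}e_j$ and $V_j=N^{-1}\sum_i\mathrm{Var}\{\theta^\top x_i\psi(\epsilon_i)\}$. In the following conditions, $C_0$ is a constant that is sufficiently large in terms of $\tau$.

- **(C1)** The sub-Gaussian norms of $y_i$ and of $v^\top x_i$, for unit vectors $v$, are at most $C_0$. Also $\mathbb Ex_ix_i^\top\succeq I/C_0$.
- **(C2)** The conditional density of $y_i$ given $x_i$ is at most $C_0$.
- **(C3)** $\|\beta_0\|_0\le s$ and $\|\beta_0\|_2\le C_0$.
- **(C4)** $\max_i\|\beta_i-\beta_0\|_2\le\Delta\le1$.
- **(C5)** $\|\theta\|_0\le s$ and $V_j\ge1/C_0$.

The conditions allow any number of change points, a changing covariate law and a misspecified linear model. Condition (C5) is needed only for inference. Throughout this section, $N\to\infty$ and
$$pL^6\le N,\qquad sL^2=o(N^{1/4}),\qquad r\le L,\qquad m\ge L^6(p+s_rm_r),\tag{1}$$
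where $s_r=s^{2-2/(2^r-1)}$. Note that $s_1=1$. Let $\mathcal V=\{e_1,\dots,e_p,\theta\}$.

**Lemma 1.** *Under (C1)–(C3) and (1), the following hold with probability at least $1-N^{-3}$, for all $n_0\le n\le N$, $v\in\mathcal V$ and $t\ge0$.*

- *(a) $\max_i(|v^\top x_i|+|y_i|+|\epsilon_i|)\lesssim\sqrt L$.*
- *(b) $cI\preceq n^{-1}\sum_{i\le n}x_ix_i^\top\preceq CI$.*
- *(c) $\|\nabla Q_n(\beta_0)-\mathbb E\nabla Q_n(\beta_0)\|_\infty\lesssim\sqrt{L/n}$ and $\|N^{-1}\sum_iw(\epsilon_i)x_ix_i^\top\theta-e_j\|_\infty\lesssim\sqrt{L/N}$.*
- *(d) At most $C(nt+L)$ indices $i\le n$ have $|\epsilon_i|\le t$. For every $a$ with $\|a\|_2\le N$, at most $C(nt+pL)$ indices $i\le n$ have $|y_i-x_i^\top a|\le t$.*

**Lemma 2.** *Let $J\subseteq\{1,\dots,n\}$, with $n\ge n_0$, be a set of consecutive indices that share an anchor $a$ in some pass. Condition on data satisfying (a)–(d) and on all earlier draws. Suppose that $\max_{i\in J}|x_i^\top(a-\beta_0)|\le t$, where $t\ge L/n$. Put $\eta_i=\xi_i/\pi_i-1$ and $d_i=w(\epsilon_i)-\tilde w_i$. Then, with conditional probability at least $1-N^{-3}$, for all $v\in\mathcal V$,*
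$$\Big\|\sum_{J}\eta_i(\tilde w_i-\underline w)x_ix_i^\top\Big\|_2\lesssim\frac n{L^2},\tag{2}$$
$$\Big|\sum_J\eta_id_i\epsilon_i\,v^\top x_i\Big|\lesssim\frac{Lnt^2}{\sqrt m},\qquad \Big|\sum_J\eta_id_i(\theta^\top x_i)(v^\top x_i)\Big|\lesssim\frac{L^{3/2}nt}{\sqrt m}.\tag{3}$$

Inequality (2) keeps the surrogate convex although some $W_i(\beta)$ are negative. The bounds in (3) control the error that remains after thawing.

**Theorem 1.** *Under (C1)–(C4) and (1), with probability tending to one, Algorithm 1 stores $O(mL^2)$ rows in each pass, and*
$$\|\tilde\beta-\beta_0\|_2\lesssim\sqrt{sL/N},\qquad\|\tilde\beta-\beta_0\|_1\lesssim s\sqrt{L/N}.$$

**Theorem 2.** *If (C5) also holds, then*
$$\sqrt N(\tilde\beta_{\mathrm{de},j}-\beta_{0j})=\frac1{\sqrt N}\sum_{i\le N}\theta^\top x_i\psi(\epsilon_i)+o_p(1),\tag{4}$$
*and $\sqrt{N/V_j}\,(\tilde\beta_{\mathrm{de},j}-\beta_{0j})\xrightarrow{d}N(0,1)$. Moreover, $\widehat\Omega_j=V_j+b_N+o_p(1)$ with $0\le b_N\lesssim\Delta^2$. Both theorems remain true for an implementation that uses $O(pmL^3)$ bits.*

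For $m\ge N$, Algorithm 1 is an offline debiased Lasso. Hence (4) shows that the streaming and offline estimators differ by $o_p(N^{-1/2})$. The interval $\tilde\beta_{\mathrm{de},j}\pm z_{1-\alpha/2}(\widehat\Omega_j/N)^{1/2}$ has asymptotic coverage at least $1-\alpha$, with equality if $\Delta\to0$. The term $b_N$ is also present in the offline sandwich estimator.

## 5. Memory Lower Bounds

We first show how to place a large table in a sub-Gaussian design. Let $k\ge3$, and let $z=(z_{l,a})_{l\in[k],a\in[q]}$ consist of independent uniform signs. For a word $S\in[q]^k$, put $\chi_S(z)=\prod_lz_{l,S_l}$.

Given $\mathcal A\subseteq[q]^k$, call a map $g:\mathcal A\to[q]$ *$K$-balanced* if every set $\{S\in\mathcal A:S_1=a',\,g(S)=a\}$ has at most $2K/q$ elements. For signs $\sigma=(\sigma_S)_{S\in\mathcal A}$, define
$$u_a(z)=K^{-1/2}\sum_{S:\,g(S)=a}\sigma_S\chi_S(z)\quad(a\in[q]),\qquad\gamma=\frac1{10\sqrt k}.\tag{5}$$

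**Lemma 3.** *Let $g$ be $K$-balanced. The coordinates of $(z,u)$ are centered and uncorrelated, with $\mathbb Eu_a^2\le2$ and $|u_a|\le2\sqrt K$. For all but a fraction $e^{-3kq}$ of the choices of $\sigma$, the vector $(z,\gamma u)$ has sub-Gaussian norm at most an absolute constant.*

The next lemma is a form of the pointer-chasing bound. We prove the version that we need.

**Lemma 4.** *Player $0$ holds a uniform element $S^0$ of a set $\mathcal A$ of size $M$. For $1\le\ell\le r$, player $\ell$ holds a uniform map $f_\ell:\mathcal A\to\mathcal A$. All inputs are independent, and $S^\ell=f_\ell(S^{\ell-1})$. In each of $r$ rounds of a deterministic protocol, the players broadcast messages of fixed lengths in the order $r,r-1,\dots,0$. If the transcript $\Pi$ has $T$ bits and $S'$ is an independent uniform element of $\mathcal A$, then*
$$\mathrm{TV}\{(\Pi,S^r),(\Pi,S')\}\le r\sqrt{(T+r\log M)/(2M)}.$$

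**Theorem 3.** *Let $r\ge1$, let $N$ be a multiple of $r+1$, and let $k\ge5$ with $k\equiv1\pmod 4$. Put*
$$d=k(r+1),\qquad q=\lfloor p/d\rfloor,\qquad K_\varepsilon=\big(\Delta^{2^{r+1}}/\varepsilon^2\big)^{1/(2^r-1)}.$$
*Assume $s\ge d$, $q\ge10$ and $Cd^{11}p\log p\le K_\varepsilon\le q^{k-1}$. Suppose that an $r$-pass algorithm with $B$ bits satisfies*
$$\min_{j\le p}\mathbb P(|\hat\beta_j-\beta_{0j}|\le\varepsilon)\ge2/3\tag{6}$$
*on every stream for which (C1)–(C4) hold and (C5) holds for all $j$. Then*
$$B\ge c\,pK_\varepsilon/d^{13}.$$
*The proof uses only streams of $r+1$ i.i.d. segments. Each segment has covariance $I$ and a correctly specified sparse conditional expectile model, and $H=I/2$.*

Let $B_r^*$ be the least $B$ for which (6) is achievable on this class with $\varepsilon=R/\sqrt N$, where $R$ is a sufficiently large constant. Theorems 2 and 3 combine into our main result.

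**Corollary 1.** *Let $10L^2\le p\le N/L^6$, $L^2\le s=o(N^{1/4}/L^2)$ and $r\le\sqrt L$. For all large multiples $N$ of $r+1$ and all $\Delta\in(0,1]$,*
$$L^{-C}(p^2+p\,m_r)\ \le\ p^2+B_r^*\ \le\ L^C(p^2+s_r\,p\,m_r).$$
*The two sides agree up to logarithms when $r=1$, and for every such $r$ when $s$ is polylogarithmic.*

Thus, when $N\Delta^4$ exceeds $p$ by a large enough logarithmic factor, no correction computed from a summary of Hessian size can restore root-$N$ accuracy. The proof charges only the states at the ends of segments. It therefore also bounds the communication among $r+1$ heterogeneous sites in $r$ rounds.

The error density in Theorem 3 is bounded but not smooth. For a drift of fixed size, neither this feature nor the expectile loss is essential. Consider either of the following models.

- **(M1)** The loss is $\varrho(y-x^\top\beta)$, where $\varrho$ is convex and is not a quadratic polynomial. Its right derivative $\varrho'$ takes both signs, and $\sup_t\{\varrho'(t+1)-\varrho'(t)\}<\infty$. The errors are $N(\mu,1)$ and independent of $x$, with $\mu$ chosen so that $\varrho'$ of the error has mean zero.
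- **(M2)** The model is logistic regression with its likelihood loss.

Model (M1) includes expectile, quantile and Huber regression. Define $\beta_0$ and $\beta_i$ through the loss in question.

**Theorem 4.** *Fix (M1) or (M2), and fix $\nu,\Delta\in(0,1]$. There are constants $s,C_0,c>0$, depending only on these choices, with the following property. Let $N$ be large and even, $p\ge N^\nu$ and $N^{-1/2}\le\varepsilon\le c$. Consider the streams that consist of two correctly specified i.i.d. halves, satisfy (C1), (C3) and (C4), and have an $s$-sparse first row of the inverse pooled Hessian. A one-pass algorithm with $\mathbb P(|\hat\beta_1-\beta_{01}|\le\varepsilon)\ge2/3$ on all these streams uses at least $cp/\varepsilon^2$ bits.*

At root-$N$ accuracy this is order $pN$, a constant number of bits for each entry of the design matrix. Least squares is recovered exactly from $O(p^2)$ running sums under any heterogeneity. Among losses satisfying the other requirements of (M1), it is the only one that escapes the bound.

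## 6. Conclusion and Discussion

A drift of size $\Delta$ forces one-pass expectile regression to retain the equivalent of a fraction $\Delta^4$ of its data, once this exceeds the size of the Hessian. Sampling rows in inverse proportion to their residuals attains this amount and preserves offline inference. A further pass reduces the error from $\delta$ to about $\delta^2/\sqrt m$, and the resulting exponents cannot be improved.

The results have four limitations. First, they do not determine the optimal memory below $p^2$. Second, we have not optimized the logarithms or the sparsity condition, and the factor $s_r$ separates the bounds for $r\ge2$. Third, smoother error densities may lower the cost when $\Delta\to0$ or $r\ge2$. Finally, the tuning rules are theoretical, and we have not studied their numerical performance.

## Appendix A. Technical Proofs

We use two forms of Bernstein's inequality. An average of $n$ independent centered variables with bounded subexponential norms exceeds $t$ in absolute value with probability at most $2\exp\{-cn\min(t,t^2)\}$ (Vershynin, 2018). For independent centered symmetric $p\times p$ matrices with $\|Y_i\|_2\le b$ and $\|\sum\mathbb EY_i^2\|_2\le V$, Tropp (2012) gives
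$$\mathbb P\Big(\Big\|\sum Y_i\Big\|_2>t\Big)\le2p\exp\{-t^2/(2V+2bt/3)\}.$$
For $p\le N$, such a sum is therefore $O(\sqrt{VL}+bL)$ with probability at least $1-N^{-6}$. This includes the scalar case.

### A.1 Proof of Lemma 1

We have $\|\theta\|_2\le C_0/\underline w$, and $\epsilon_i$ has bounded sub-Gaussian norm. Part (a) follows from a union bound. Part (c) follows from the subexponential inequality and $H\theta=e_j$. For (b), apply the same inequality to $(v^\top x_i)^2$ over a $1/4$-net of the sphere of size at most $9^p$, and use $n\ge pL^6$.

For (d), fix $a$, $n$ and $t$. By (C2), the count is a sum of independent indicators with mean at most $2C_0nt$. Chernoff's inequality bounds it by $C(nt+x)$ with probability at least $1-e^{-x}$. Take a union bound over $n$ and $t\in\{1/N,2/N,\dots,1\}$. Use $x=CL$ for $a=\beta_0$, and $x=CpL$ for $a$ in an $N^{-2}$-net of the ball of radius $N$. Since $\|x_i\|_2\le N$ by (a), passing to the net and the grid increases $t$ by at most $2/N$. The case $t>1$ is trivial. ∎

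### A.2 Proof of Lemma 2

Conditionally, the $\eta_i$, $i\in J$, are independent and centered. If $\pi_i=1$, then $\eta_i=0$. Otherwise
$$\max(|\eta_i|,\mathbb E\eta_i^2)\le1/\pi_i\le(n/m)\min(1,|\tilde\epsilon_i|).$$
In (2), parts (a) and (b) of Lemma 1 give $b\lesssim npL/m$ and $V\lesssim n^2pL/m$. Since $m\ge pL^6$, Bernstein's inequality yields (2).

If $d_i\ne0$, exactly one of $\epsilon_i$ and $\tilde\epsilon_i$ is negative. Then
$$|\epsilon_i|+|\tilde\epsilon_i|=|x_i^\top(a-\beta_0)|\le t.$$
By (d), there are $O(nt)$ such indices. The first sum in (3) thus has $b\lesssim nt^2\sqrt L/m$ and $V\lesssim n^2t^4L/m$. The second has $b\lesssim ntL/m$ and $V\lesssim n^2t^2L^2/m$. Bernstein's inequality, $m\ge L$ and a union bound over $\mathcal V$ give (3). ∎

### A.3 Proof of Theorem 1

Solving the recursion for $\omega_h$ gives
$$\omega_h=\frac{\sqrt m}{s^2L^3}\Big(\frac{sL^3\Delta}{\sqrt m}\Big)^{2^h}.$$
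The inequality $m\ge L^6s_rm_r$ is equivalent to $\omega_r\le N^{-1/2}$, and $m\ge pL^6$ gives $\sqrt p\,\omega_1\le\Delta^2$. The sequence is monotone in $h$, so $\omega_h\le1$ for all $h\le r$.

In the first pass, $a_i$ is independent of $x_i$. Hence, with probability at least $1-N^{-3}$,
$$|x_i^\top(a_i-\beta_0)|\le C\sqrt L\,\|a_i-\beta_0\|_2\quad\text{for all }i\text{ in that pass}.\tag{7}$$
We work on (7) and the event of Lemma 1. Lemma 2 will be applied $O(L)$ times. Each time, its hypothesis is determined by the data and the earlier draws, so the total failure probability tends to zero.

*Convexity.* For every $\beta$,
$$W_i(\beta)\ge\underline w-\eta_i(\tilde w_i-\underline w).$$
Suppose that (2) holds on all blocks up to $n=n_g$. Since $\sum_{g'\le g}n_{g'}\le3n$, Lemma 1(b) gives
$$\widetilde H_n(\beta)\succeq cI\quad\text{for all }\beta.\tag{8}$$
Thus $\widetilde Q_n$ is strongly convex. The same argument applies to a later pass, which we treat as one block with $n=N$.

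*Score.* If Lemma 2 holds with radius $t_g$ on block $g$, then (3) gives
$$\max_{v\in\mathcal V}|v^\top\{\nabla\widetilde Q_n(\beta_0)-\nabla Q_n(\beta_0)\}|\lesssim D_n:=\frac L{n\sqrt m}\sum_gn_gt_g^2.\tag{9}$$
The sum is over the blocks up to $n$. It omits the initial block of the first pass, on which $\eta_i=0$. We will show that in pass $h$,
$$D_n\lesssim L^{-1/2}(\omega_h+n^{-1/2}).\tag{10}$$

*First pass.* Let $a^{(g)}$ minimize $\widetilde Q_{n_g}$. We prove by induction that
$$\|a^{(g)}-\beta_0\|_2^2\le L^{1/2}(\Delta^2+pL/n_g).\tag{11}$$
Assume (11) for all earlier blocks, and put $n=n_g$. If $g=0$, then $D_n=0$. Otherwise $n\ge m$, and (7) allows us to take $t_{g'}^2=CL^{3/2}(\Delta^2+pL/n_{g'})$ for $1\le g'\le g$. There are at most $2L$ blocks, so
$$D_n\lesssim\frac{L^{5/2}\Delta^2}{\sqrt m}+\frac{pL^{9/2}}{n\sqrt m}\le L^{-1/2}\omega_1+L^{-3/2}n^{-1/2}.$$
This proves (10).

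Since $\psi$ is 1-Lipschitz and $\mathbb E\{x_i\psi(y_i-x_i^\top\beta_i)\}=0$, (C1) and (C4) imply $\|\mathbb E\nabla Q_n(\beta_0)\|_2\lesssim\Delta$. By (8), (9) and Lemma 1(c),
$$\|a^{(g)}-\beta_0\|_2\lesssim\|\nabla\widetilde Q_n(\beta_0)\|_2\lesssim\Delta+\sqrt{pL/n}+\sqrt p\,D_n\lesssim\Delta+\sqrt{pL/n}.$$
The constants do not depend on $g$, so (11) follows for large $N$.

*The Lasso step.* Suppose that (8) and (10) hold at $n=N$ in pass $h$. Since $\mathbb E\nabla Q_N(\beta_0)=0$, we have $\|\nabla\widetilde Q_N(\beta_0)\|_\infty\le\lambda_h/2$. Let $\delta=\tilde\beta^{(h)}-\beta_0$, and let $\mathcal S$ be the support of $\beta_0$. Comparing the penalized objective at the two points gives
$$c\|\delta\|_2^2+\tfrac12\lambda_h\|\delta_{\mathcal S^c}\|_1\le\tfrac32\lambda_h\|\delta_{\mathcal S}\|_1 .$$
Consequently,
$$\|\delta\|_2\lesssim\sqrt s\,\lambda_h,\qquad\|\delta\|_1\lesssim s\lambda_h.\tag{12}$$

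*Later passes.* The anchor now depends on all the data, which Lemma 2 permits. By (12) and Lemma 1(a), we may take $t=C\sqrt L\,s\lambda_{h-1}$ in pass $h$. Then
$$D_N=\frac{Lt^2}{\sqrt m}\lesssim\frac{s^2L^2}{\sqrt m}\Big(\omega_{h-1}^2+\frac LN\Big)\le\frac{\omega_h}L+\frac{s^2}N .$$
By (1), this proves (10), with constants that do not depend on $h$. Since $\lambda_r\lesssim\sqrt{L/N}$, (12) gives the stated rates.

*Stored rows.* By (11), (12) and $\omega_h\le1$, every anchor has norm at most $N$. In any pass, consider the indices $n_{g-1}<i\le n_g$, and put $t=2m/n_g$. Group them according to the least $l\ge0$ with $|\tilde\epsilon_i|\le2^lt$. Lemma 1(d) gives
$$\sum_i\pi_i\le2m+\sum_i\min\Big(1,\frac t{|\tilde\epsilon_i|}\Big)\lesssim m+\sum_{0\le l\le2L}2^{-l}(n_g2^lt+pL)+N2^{-2L}\lesssim mL.$$
By Chernoff's inequality, $O(mL)$ of these rows are stored, except with probability $N^{-3}$. Summing over $g$ completes the proof. ∎

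### A.4 Proof of Theorem 2

Work in the last pass, on the events used above. Put $\delta=\tilde\beta-\beta_0$. Then $\max_i|x_i^\top\delta|\le t_*:=CsL/\sqrt N$. Define
$$\Gamma=\frac1N\sum_i\frac{\xi_i}{\pi_i}I(|\epsilon_i|\le t_*).$$
Each $\xi_i/\pi_i$ has conditional mean one. So (C2) and Markov's inequality give $\Gamma=O_p(t_*)$.

The weights $W_i(\tilde\beta)$ and $W_i(\beta_0)$ differ by at most $\xi_i/\pi_i$. They differ only if both residuals are at most $t_*$ in absolute value. Therefore
$$\|\{\widetilde H_N(\tilde\beta)-\widetilde H_N(\beta_0)\}\theta\|_\infty\lesssim L\Gamma=o_p(N^{-1/4}).$$
For the same reason, the remainder
$$\mathcal R=\nabla\widetilde Q_N(\tilde\beta)-\nabla\widetilde Q_N(\beta_0)-\widetilde H_N(\beta_0)\delta=-\frac1N\sum_i\{W_i(\tilde\beta)-W_i(\beta_0)\}(y_i-x_i^\top\tilde\beta)x_i$$
satisfies $|\theta^\top\mathcal R|\lesssim\sqrt L\,t_*\Gamma=o_p(N^{-1/2})$.

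By (10), $D_N=o(N^{-1/2})$. Lemma 1(c), the second bound in (3) and the Cauchy–Schwarz inequality give
$$\|\widetilde H_N(\beta_0)\theta-e_j\|_\infty\lesssim\sqrt{\frac LN}+\frac{L^{3/2}}{N\sqrt m}\sum_gn_gt_g\lesssim\sqrt{\frac LN}+\frac{L\sqrt{D_N}}{m^{1/4}}=o(N^{-1/4}).$$
Hence $\|\widetilde H_N(\tilde\beta)\theta-e_j\|_\infty\le N^{-1/4}/2$ with probability tending to one. By (8) and (C5), the argument for (12) gives $\|\hat\theta-\theta\|_1\lesssim sN^{-1/4}=o(L^{-2})$.

Now write
$$\tilde\beta_{\mathrm{de},j}-\beta_{0j}=-\theta^\top\nabla\widetilde Q_N(\beta_0)-(\hat\theta-\theta)^\top\nabla\widetilde Q_N(\tilde\beta)-\{\widetilde H_N(\beta_0)\theta-e_j\}^\top\delta-\theta^\top\mathcal R.$$
By (9), the first term is $-\theta^\top\nabla Q_N(\beta_0)+o(N^{-1/2})$. The optimality conditions give $\|\nabla\widetilde Q_N(\tilde\beta)\|_\infty\le\lambda_r$, so the second term is $o_p(N^{-1/2})$. The third is $o(N^{-1/4})s\sqrt{L/N}=o(N^{-1/2})$. This proves (4). The summands in (4) are independent, their means sum to zero, and their third moments are bounded. Lyapunov's theorem gives the normal limit.

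For the variance, put $T_i=\theta^\top x_i\psi(\epsilon_i)$. We have $\max_i|T_i|\lesssim L$ and
$$\max_i|\hat\theta^\top x_i\psi(y_i-x_i^\top\tilde\beta)-T_i|\lesssim L\|\hat\theta-\theta\|_1+\sqrt L\,t_*=o(1/L).$$
Since $N^{-1}\sum_i\xi_i/\pi_i=O_p(1)$, it follows that $\widehat\Omega_j=N^{-1}\sum_i(1+\eta_i)T_i^2+o_p(1)$. Given the data, the $\eta_i$ are martingale differences with variances at most $N/m$. Their contribution therefore has variance $O(L^4/m)=o(1)$. By the law of large numbers,
$$\widehat\Omega_j=V_j+N^{-1}\sum_i(\mathbb ET_i)^2+o_p(1),$$
and (C4) gives $|\mathbb ET_i|\lesssim\Delta$.

For the bit bound, round the data and the anchors to multiples of $N^{-10}$, and round each $\pi_i$ up to a power of two. Keep $Z$ and $U$ as unweighted sums, one for each of the two values of $\tilde w_i$. Each stored number then takes $O(L)$ bits. Stop with output zero if the memory budget is exceeded.

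Rounding changes each $\epsilon_i$ by $O(N^{-9})$, so by Lemma 1(d) it changes $O(L)$ signs. Hence (7) and all conclusions of Lemma 1 hold for the rounded data with different constants. Rounding $\pi_i$ preserves the bounds on $1/\pi_i$ and at most doubles $\sum_i\pi_i$. Since $\psi$ is Lipschitz, each $T_i$ changes by $O(N^{-8})$. The proofs therefore apply to this implementation. ∎

### A.5 Proof of Lemma 3

The first assertions follow from the orthonormality of the characters, since $g$ takes each value at most $2K$ times.

Write $u=\mathsf U(z')z_{1,\cdot}$, where $\mathsf U(z')$ is a $q\times q$ matrix that depends on $z'=(z_{l,\cdot})_{l\ge2}$. For fixed $z'$ and unit vectors $v,v'$,
$$v^\top\mathsf U(z')v'=K^{-1/2}\sum_{S\in\mathcal A}\sigma_S\,v_{g(S)}v'_{S_1}\prod_{l\ge2}z_{l,S_l}.$$
By balance, the squared coefficients of the $\sigma_S$ sum to at most $2/q$. For uniform $\sigma$, Hoeffding's inequality shows that this form exceeds $5\sqrt k$ with probability at most $e^{-6kq}$.

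Take a union bound over $z'$ and over two $1/4$-nets of the sphere. There are at most $2^{(k-1)q}9^{2q}\le e^{3kq}$ choices. Outside an event of probability $e^{-3kq}$, we obtain $\|\gamma\mathsf U(z')\|_2\le1$ for every $z'$. Conditioning on $z'$ then gives $\mathbb E\exp(\gamma v^\top u)\le\exp(\|v\|_2^2/2)$ for all $v$. The triangle inequality for the sub-Gaussian norm finishes the proof. ∎

### A.6 Proof of Lemma 4

Let $Z_h$ consist of the messages of the first $h$ rounds together with $S^0,\dots,S^{h-1}$. Let $\delta_h$ be the expected total variation distance between the law of $S^h$ given $Z_h$ and the uniform law. Then $\delta_0=0$.

Let $Y_h$ consist of $Z_{h-1}$ and the messages of players $r,\dots,h$ in round $h$. Fixing the value of $Z_{h-1}$, or of $Y_h$, imposes a separate constraint on each player's input. The inputs are therefore independent under either conditioning. This has two consequences.

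First, given $Z_{h-1}$, the element $S^{h-1}$ depends only on the input of player $h-1$. The additional messages in $Y_h$ depend only on the inputs of players $r,\dots,h$. So $S^{h-1}$ has the same law given $Y_h$ as given $Z_{h-1}$.

Second, given $Y_h$, the rest of $Z_h$ depends only on the inputs of players $h-1,\dots,0$. So $f_h$ has the same law given $Z_h$ as given $Y_h$.

Let $D(S,Y_h)\in[0,1]$ be the total variation distance from uniform of the law of $f_h(S)$ given $Y_h$. The two facts give
$$\delta_h=\mathbb ED(S^{h-1},Y_h)\le\delta_{h-1}+\frac1M\sum_{S\in\mathcal A}\mathbb ED(S,Y_h).$$
The values $f_h(S)$ are independent, so their mutual informations with $Y_h$ sum to at most the entropy of $Y_h$. This entropy is at most $T+r\log M$. By the inequalities of Pinsker and Jensen, the last average is at most $\{(T+r\log M)/(2M)\}^{1/2}$. Sum over $h$, and note that $Z_r$ contains $\Pi$. ∎

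### A.7 Proof of Theorem 3 and Corollary 1

*Step 1: the errors.* For $0\le\alpha\le1/2$, let $\nu_\alpha$ be the mixture of the uniform laws on
$$[0,\alpha/2],\qquad[2/\tau,\,2/\tau+1],\qquad[-A_\alpha-1,\,-A_\alpha],$$
with weights $\alpha$, $(1-\alpha)/2$ and $(1-\alpha)/2$. Choose $A_\alpha$ so that $\mathbb E\psi(\epsilon)=0$ for $\epsilon\sim\nu_\alpha$. Then $1\le A_\alpha\le C$, and the density is at most 2.

We have $\psi(t)=t/2+(2\tau-1)|t|/2$. The difference $|\epsilon+t|-|\epsilon-t|$ equals $2t\operatorname{sgn}\epsilon$ if $|\epsilon|\ge|t|$, and $2\epsilon\operatorname{sgn}t$ otherwise. For $\alpha/2\le|t|\le1$ the two outer components cancel, so its mean is $(\alpha^2/2)\operatorname{sgn}t$.

Suppose that $x$ and $-x$ have the same law, that $x$ is independent of $\epsilon\sim\nu_\alpha$, and that $\alpha/2\le|x^\top\beta|\le1$ almost surely. Averaging over the sign of $x$ gives
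$$\nabla_\beta\mathbb E\rho(\epsilon-x^\top\beta)=\frac12\mathbb E(xx^\top)\beta+\frac{(2\tau-1)\alpha^2}8\,\mathbb E\{x\operatorname{sgn}(x^\top\beta)\}.\tag{13}$$

*Step 2: the scales.* Put
$$\mu_k=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{2\sqrt k},\qquad\kappa=\frac{(2\tau-1)\mu_k}8,\qquad K=\lfloor c_1K_\varepsilon/d^8\rfloor,$$
where $c_1$ is a small constant. Let $\alpha_0=\Delta/(3d)$. For $1\le\ell\le r$, define $\alpha_\ell\in(0,1)$ by
$$(r+1)\alpha_\ell+\kappa\alpha_\ell^2I(\ell<r)=\frac{|\kappa|\gamma\,\alpha_{\ell-1}^2}{k\sqrt K}.\tag{14}$$
On $[0,1]$, the left side is increasing and lies between $r\alpha_\ell$ and $(r+2)\alpha_\ell$. So the solution exists, and
$$\frac{c\,\alpha_{\ell-1}^2}{d^2\sqrt K}\le\alpha_\ell\le\frac{\alpha_{\ell-1}^2}{8\sqrt K}.\tag{15}$$
Iterating and using $2^r\le2(2^r-1)$ gives
$$\alpha_r\ge\Delta^{2^r}\Big(\frac c{d^4\sqrt K}\Big)^{2^r-1}\ge3\varepsilon,$$
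provided that $c_1$ is small enough.

*Step 3: the tables.* Identify $[q]$ with $\mathbb Z_q$. Let $\mathcal A$ be a union of $K$ orbits in $\mathbb Z_q^k$ under addition of $(1,\dots,1)$. This is possible because $K\le q^{k-1}$. Then $M=|\mathcal A|=qK$, and each symbol occurs $K$ times in each position.

Draw $S^0,f_1,\dots,f_r$ as in Lemma 4. Call $f_\ell$ *good* if each of its $k$ coordinate maps $S\mapsto f_\ell(S)_l$ is $K$-balanced. Each count in the definition of balance is $\mathrm{Binomial}(K,1/q)$. So some table fails to be good with probability at most $rkq^2e^{-K/(3q)}$. This is at most $0.01$, by the assumed lower bound on $K_\varepsilon$.

For each good $f_\ell$, fix signs $\sigma^\ell$, depending only on $f_\ell$, for which the conclusion of Lemma 3 holds for all $k$ coordinate maps. Such signs exist because $ke^{-3kq}<1$.

*Step 4: the stream.* Arrange $dq$ of the covariates in layers $0,\dots,r$, each containing $k$ blocks of $q$ coordinates. The stream has segments of equal length, in the order $r,r-1,\dots,0$.

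In segment $\ell\ge1$, each observation is *coded* or *plain*, with probability $1/2$ each.

- For a coded observation, layer $\ell-1$ is a uniform sign array $z$. Choose $l\in[k]$ uniformly. Set block $l$ of layer $\ell$ equal to $\gamma u(z)$, where $u$ is given by (5) with $g(S)=f_\ell(S)_l$ and $\sigma=\sigma^\ell$. All other covariates are zero. Independently, $y\sim\nu_{\alpha_{\ell-1}}$.
- A plain observation has independent symmetric two-point coordinates and an independent response $y\sim\nu_0$. The coded covariance is diagonal with entries in $[0,1]$. We choose the plain variances in $[1,2]$ so that the segment has covariance $I$.

Since $k$ is odd, both covariate laws are symmetric. The conditional $\tau$-expectile in these segments is zero.

Let $\mathbf 1_\ell\in\mathbb R^p$ indicate the $k$ coordinates of layer $\ell$ named by $S^\ell$. In segment 0, the covariates are independent uniform signs, and
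$$y=x^\top b+\epsilon,\qquad\epsilon\sim\nu_0,\qquad b=\{(r+1)\alpha_0+\kappa\alpha_0^2\}\mathbf 1_0.$$
The law of each segment depends only on the input of the corresponding player.

*Step 5: the pooled coefficient.* Assume that all tables are good. Put $\zeta_0=1$ and $\zeta_\ell=-\operatorname{sgn}(\kappa)\,\zeta_{\ell-1}\sigma^\ell_{S^{\ell-1}}$. We claim that $\beta_0$ equals
$$\beta^*=\sum_{\ell=0}^r\zeta_\ell\alpha_\ell\mathbf 1_\ell .$$
We have $\|\beta^*\|_1\le\Delta/3$ and $\|\beta^*-b\|_1\le5\Delta/6$. So (13) applies with $\alpha=0$ to the plain observations. It also applies to segment 0, with $\beta^*-b$ in place of $\beta$.

For a coded observation in segment $\ell$, there is a symbol $a$ such that
$$x^\top\beta^*=\zeta_{\ell-1}\alpha_{\ell-1}\sum_{l=1}^kz_{l,S^{\ell-1}_l}+\zeta_\ell\alpha_\ell\gamma u_a(z).$$
The sum is an odd integer. By (15) and Lemma 3, the last term is at most $\alpha_{\ell-1}/4$ in absolute value. Thus $3\alpha_{\ell-1}/4\le|x^\top\beta^*|<1$, and (13) applies. Moreover, $\operatorname{sgn}(x^\top\beta^*)$ is $\zeta_{\ell-1}$ times the majority of the $k$ signs in the sum.

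Averaging over one of these signs shows that its correlation with the majority is the probability that the other $k-1$ signs tie. This probability is $\mu_k$. On a tie, the product of the other signs is $(-1)^{(k-1)/2}=1$. So the correlation of $\chi_{S^{\ell-1}}$ with the majority is also $\mu_k$. Every other coordinate of $z$, and every other $\chi_S$, is uncorrelated with the majority.

It follows that twice the sum of the $r+1$ segment gradients at $\beta^*$ is
$$(r+1)\beta^*-b+\sum_{\ell=1}^r\kappa\,\alpha_{\ell-1}^2\zeta_{\ell-1}\Big(\mathbf 1_{\ell-1}+\frac{\gamma\,\sigma^\ell_{S^{\ell-1}}}{k\sqrt K}\mathbf 1_\ell\Big).$$
This vanishes on layer 0 by the choice of $b$. It vanishes on the other layers by (14) and the choice of $\zeta_\ell$. The pooled risk is strongly convex, so $\beta_0=\beta^*$.

Formula (13) remains valid near $\beta^*$, where its last term is constant. Hence $H=I/2$. The conditional variance of $\psi(\epsilon_i)$ given $x_i$ is at least $\underline w^2\,\mathrm{Var}(y_i\mid x_i)\ge c$, so (C5) holds for all $j$. Conditions (C1)–(C4) follow from Lemma 3, Step 1 and the bounds on $\beta^*$.

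*Step 6: the reduction.* Each player generates their own segment once. In every round, they run the algorithm on it and broadcast the resulting state. A player whose table is not good uses arbitrary data. The transcript has $T=r(r+1)B$ bits. Lemma 4 applies conditionally on the random seeds used for sampling and by the algorithm.

For $S\in\mathcal A$, let $j(S)$ be coordinate $S_1$ of the first block of layer $r$. Since $\alpha_r\ge3\varepsilon$, (6) gives
$$\mathbb P(|\hat\beta_{j(S^r)}|>\varepsilon)\ge0.99\cdot\tfrac23=0.66.$$
All other coefficients in that block are zero. Hence, for an independent uniform $S'$,
$$\mathbb P(|\hat\beta_{j(S')}|>\varepsilon)\le0.34+1/q\le0.44.$$
Lemma 4 now forces $T+r\log M\ge2M/(25r^2)$. The assumed lower bound on $K_\varepsilon$ gives $M/\log M\ge25r^3$. Therefore $B\ge M/(50r^4)\ge c\,pK_\varepsilon/d^{13}$, which proves Theorem 3.

For Corollary 1, the upper bound follows from Theorem 2 with the least $m$ allowed by (1), because $V_j\le C$. That theorem holds along every sequence of admissible streams and coordinates, so it holds uniformly.

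For the lower bound, take the least admissible $k\ge1+\log_2N$. For large $N$ we have $d\le L^2$, $q\ge10$ and $m_r/R^2\le K_\varepsilon\le N\le q^{k-1}$. If $K_\varepsilon\ge Cd^{11}p\log p$, apply Theorem 3. Otherwise $p\,m_r\le p^2L^C$, and the bound is trivial. ∎

### A.8 Proof of Theorem 4

In this proof, constants depend on the loss, $\nu$ and $\Delta$.

*Step 1: a nonzero Fourier coefficient.* Let $G(t,t_0)$ be the derivative in $t$ of the expected loss when the fitted predictor is $t$ and the true predictor is $t_0$. In (M1),
$$G(t,t_0)=\phi(t-t_0),\qquad\phi(t)=-\mathbb E\varrho'(\epsilon-t).$$
In (M2), $G(t,t_0)=\phi(t)-\phi(t_0)$ with $\phi(t)=(1+e^{-t})^{-1}-1/2$. In both cases $\phi$ is analytic, $\phi(0)=0$, and $0<\phi'\le\Lambda$ for some constant $\Lambda$.

The function $\phi$ is not a polynomial. This is clear in (M2). In (M1), a polynomial $\phi$ would have a constant derivative, because $\phi'$ is bounded. Gaussian convolution is injective on tempered distributions, so $\varrho'$ would be affine. This case is excluded.

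Fix an integer $k\ge1+2/\nu$, and let $\bar z=(1,z_1,\dots,z_k)$, where the $z_l$ are independent uniform signs. For $b=(t,\alpha,\dots,\alpha)$,
$$D:=\mathbb E\{z_1\cdots z_k\,\phi(\bar z^\top b)\}=\alpha^k\phi^{(k)}(t)+o(\alpha^k)\qquad(\alpha\to0).$$
Hence there are arbitrarily small $b$ with $D\neq0$. By the implicit function theorem, for small $b$ there is a $b'$, tending to zero with $b$, such that
$$\mathbb E\big[\bar z\{G(\bar z^\top b,0)+G(\bar z^\top b,\bar z^\top b')\}\big]=0.\tag{16}$$
Indeed, the Jacobian in $b'$ at the origin is $-\phi'(0)I$. Fix such $b,b'$ with $D\ne0$ and with norms at most $\Delta/3$.

*Step 2: the stream.* Let $q$ be a power of two, to be chosen later, and put $K=q^{k-1}$. Identify $[q]$ with a vector space over $\mathbb F_2$. Take $\mathcal A=[q]^k$ and $g(S)=S_1+\dots+S_k$, which is $K$-balanced.

The covariates are a uniform sign $X_1$, an intercept, and $P=\lfloor(p-2)/((k+1)q)\rfloor$ groups of $(k+1)q$ coordinates. Any remaining covariates are independent uniform signs.

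In the first half, the true coefficient is zero, and $X_1$ and the groups are independent. Each group has the form $(z,\gamma u(z)+\xi)$, where $\xi$ consists of $q$ further independent uniform signs. Each group has its own table $\sigma$ in (5). If that table is exceptional in Lemma 3, replace $u$ by zero in the group.

The second half is determined by a *query*, which consists of a group and a word $S$. Let $\bar z$ consist of the intercept and the coordinates $z_{l,S_l}$ of that group. Let $v$ be the index of the coordinate that carried $u_{g(S)}$ in that group. Set $X_v=\iota X_1$, where $\iota$ is an independent Bernoulli$(1/2)$ variable. All other nonconstant covariates are independent uniform signs. The true predictor is $\bar z^\top b'$. Both halves satisfy (C1).

*Step 3: exact sparsity.* Let $F$ consist of $1$, $v$ and the coordinates of $\bar z$, so that $|F|=k+3$. For a character $\lambda$ of the additive group $[q]$, change signs in the queried group as follows. Multiply $z_{l,a}$ by $\lambda(a+S_l)$, and multiply $\xi_a$ by $\lambda(a+g(S))$. By (5), this multiplies $u_a$ by $\lambda(a+g(S))$.

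This sign change preserves the law of each half and fixes the coordinates in $F$. Every other coordinate of the group is reversed for some $\lambda$. All coordinates outside the group and outside $F$ are centered and independent of $(X_F,y)$.

Let $\mathcal L$ be the pooled risk. At any point supported on $F$, it follows that $\nabla\mathcal L$ is supported on $F$, and that the Hessian has no entries between $F$ and its complement.

*Step 4: reading a table entry.* Suppose that the table of the queried group is not exceptional. Let $\beta^\circ$ equal $b$ on the coordinates of $\bar z$ and zero elsewhere. By (16) and the orthogonality of the characters,
$$\nabla\mathcal L(\beta^\circ)=\eta e_v,\qquad\eta=\frac{\gamma D\sigma_S}{2\sqrt K}.$$
In the second half, $X_F$ is bounded and has a nonsingular second moment matrix that does not depend on $K$. So $\mathcal L$ is $c$-strongly convex on the unit ball about $\beta^\circ$ in $\mathbb R^F$. For large $K$, it has an interior minimizer there, within $C|\eta|\le\Delta/3$ of $\beta^\circ$. By Step 3 and strict convexity, this minimizer is $\beta_0$. Thus (C3), (C4) and the condition on the inverse Hessian hold with $s=k+3$.

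A convex function $f$ with a $\Lambda'$-Lipschitz gradient satisfies
$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\|\nabla f(x)-\nabla f(x')\|_2^2/\Lambda'$$
(Nesterov, 2004, Theorem 2.1.5). Applying this to $\mathcal L$ at $\beta_0$ and $\beta^\circ$, with $\Lambda'=2\Lambda$, gives $-\eta\beta_{0v}\ge\eta^2/(2\Lambda)$.

Next, average the first-order condition for coordinate 1 over the sign $X_1$. The mean value theorem gives
$$h_0\beta_{01}+\tfrac12h_1(\beta_{01}+\beta_{0v})+\tfrac12h_2\beta_{01}=0.$$
Here $h_0,h_1,h_2\in(0,\Lambda]$ are averages of $\partial_tG$. They come from the first half and from the cases $\iota=1$ and $\iota=0$ of the second half. The predictors in the second half are bounded, so $h_1\ge c$. Hence
$$\beta_{01}=-\frac{h_1\beta_{0v}}{2h_0+h_1+h_2}$$
has the sign of $D\sigma_S$, and $|\beta_{01}|\ge c_2K^{-1/2}$.

*Step 5: counting.* Let $q$ be the largest power of two with $c_2K^{-1/2}\ge2\varepsilon$. Then $K\asymp\varepsilon^{-2}$, which is large when $\varepsilon\le c$. Also $q\lesssim N^{\nu/2}=o(p)$, so the tables contain $Pq^k\asymp p/\varepsilon^2$ signs in total.

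Draw these signs and the query uniformly and independently. The queried table is exceptional with probability less than $0.01$. From the state at the midpoint and the query, one can simulate the second half and read the sign of $\hat\beta_1$. This recovers the queried sign with probability at least $0.66$.

Fix the random seeds so that this success probability is retained. The signs are independent, so their mutual informations with the state sum to at most $B$ bits. Fano's inequality and the concavity of the binary entropy $\mathsf h$ give
$$B\ge\{1-\mathsf h(0.66)\}Pq^k\ge cp/\varepsilon^2.\qquad∎$$
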